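# Optimal Rates and Quasi-Uniformity of Sliced-Wasserstein Point Clouds via Single-Particle Relocations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clouds of $N$ points obtained by minimizing the Sliced-Wasserstein (SW) distance to a smooth positive density on a smooth convex body of $\mathbb R^d$, $d\ge2$. This loss can have critical points that stay far from the target however large $N$ is. We prove that if the loss cannot be decreased by moving a single particle elsewhere, then the cloud is optimal up to constants, both globally and at the scale of individual particles. Its SW distance to the target is of order $N^{-1/2-1/(2d)}$, and its Wasserstein distance is of order $N^{-1/d}$. Away from the boundary, its separation distance and its covering radius are both of order $N^{-1/d}$. All four exponents are sharp. The results apply to global minimizers, and a cloud with these properties is reached from any initialization in a fixed ball after $O(N\log N)$ relocations.

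## 1. Introduction

Replacing a probability measure $\rho$ on $\mathbb R^d$ by $N$ equally weighted points is a basic step in sampling, generative modeling and numerical integration. The points $X=(X_1,\dots,X_N)$ are often chosen by minimizing a discrepancy between $\mu_X=\frac1N\sum_i\delta_{X_i}$ and $\rho$. The Sliced-Wasserstein distance (Rabin et al., 2012) is a popular choice, because it is evaluated by sorting projections. The resulting loss
$$F(X)=\tfrac12\,\mathrm{SW}_2^2(\mu_X,\rho)\tag{1}$$
underlies nonparametric generative models (Liutkus et al., 2019) and sliced optimal transport sampling (Paulin et al., 2020). In the latter application the optimized clouds are observed to be "blue noise", with neither clumps nor holes. It is not obvious that $F$ should have this effect, since projections are very insensitive to small-scale structure.

The theory of this loss has so far concentrated on its critical points. Vauthier et al. (2025) asked whether optimized clouds approach $\rho$ as $N\to\infty$. They proved that the particles of a critical point are at least $c/N$ apart, and they found critical measures carried by segments. Vauthier (2026) showed that limits of local minimizers give no mass to sets of finite length. The continuous flow converges to a standard Gaussian target from initial data of finite entropy (Cozzi & Santambrogio, 2025). However, Choi & Seo (2026) constructed a smooth planar target with a smooth spurious critical measure that is a strict local minimizer in $\mathrm W_\infty$, so small displacements do not suffice in general. To our knowledge, neither the accuracy of optimized clouds nor their structure at the scale $N^{-1/d}$ has been determined, even for global minimizers.

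More is known about quadratic energies. The rate $N^{-1/2-1/(2d)}$ is classical for half-space discrepancy (Alexander, 1990), and Colasanto et al. (2026) give sharp rates for power kernels. Microscopic regularity is known for minimizers of Coulomb and more singular Riesz energies (Petrache & Serfaty, 2017; Armstrong & Serfaty, 2021), where separation follows from a maximum principle. The SW distance is instead comparable to a Sobolev norm of order $-(d+1)/2$ (Park & Slepčev, 2023). The associated operator has order $d+1$ and no maximum principle. In this sub-Coulomb range, optimal separation is listed as open even for Riesz energies (Bilyk et al., 2026). Moreover, $F$ is not quadratic, and its linearization has anisotropic coefficients that blow up at the boundary of the support.

**Contributions and outline.** We consider clouds that cannot be improved by *relocating one particle*. Section 2 fixes the setting. In Section 3 we prove a descent lemma for relocations. It shows that all such clouds attain the optimal rates in $\mathrm{SW}_2$ and in $\mathrm W_2$, and that one of them is found after $O(N\log N)$ moves. For our targets, the convergence question of Vauthier et al. (2025) therefore has a positive answer with sharp rates once this move is added to gradient descent.

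Section 4 contains the main theorem: in the interior of the support, these clouds are quasi-uniform at the scale $N^{-1/d}$. In particular, the separation bound $c/N$ improves to $cN^{-1/d}$. Section 5 discusses limitations, and the proofs are in the appendix.

## 2. Background

**Measures and notation.** Throughout, $d\ge2$, $N\ge2$, and
$$h=N^{-1/d},\qquad s=\tfrac{d+1}2,\qquad\text{so that}\qquad N^{-1}=h^d,\quad N^{-1-1/d}=h^{d+1}=h^{2s}.$$
We write $a\lesssim b$ for $a\le Cb$, where $C$ depends on $\rho$ and on fixed sets and cutoffs, but not on $N$, $X$ or a direction $\theta$. We write $a\asymp b$ when $a\lesssim b\lesssim a$. Terms $o(\cdot)$ refer to $N\to\infty$ and are uniform in the same sense.

We denote by $H^t$ the Sobolev spaces of $\mathbb R^d$ and set $\langle x\rangle=(1+|x|^2)^{1/2}$. We fix a smooth radial probability density $\gamma$, positive on the open unit ball and zero elsewhere. We write $\gamma_r=r^{-d}\gamma(\cdot/r)$, and similarly for other mollifiers.

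**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$ is a compact convex body with $C^\infty$ boundary. The target $\rho$ has a density that is $C^\infty$ and positive on $\Omega$, and zero outside.

This assumption is in force throughout. It covers the uniform measure on a ball and Gaussian mixtures restricted to an ellipsoid. After a translation, $0\in\operatorname{int}\Omega$ and $\Omega\subset B(0,R_\Omega)$. We fix a closed ball $\mathbb B$ centered at $0$, of radius at least $4dR_\Omega$.

**1D optimal transport.** For $\theta\in\mathbb S^{d-1}$, let $\mu_\theta,\rho_\theta$ be the images of $\mu,\rho$ under $x\mapsto x\cdot\theta$. The density of $\rho_\theta$, also written $\rho_\theta$, is positive on an open interval $I_\theta$. Let $H_\theta$ be its distribution function and $Q_\theta:[0,1]\to\overline{I_\theta}$ its quantile function. Define
$$D(\theta,t)=(\mu-\rho)\{x:x\cdot\theta\le t\},\qquad \Psi_\theta(t,p)=\int_{H_\theta(t)}^p\big(Q_\theta(u)-t\big)\,du .$$
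The function $\Psi_\theta(t,\cdot)$ is convex and nonnegative, and it vanishes at $H_\theta(t)$. On the line, $\mathrm W_2$ is the $L^2$ distance between quantile functions. Fubini's theorem therefore gives $\frac12\mathrm W_2^2(\mu_\theta,\rho_\theta)=\int\Psi_\theta(t,H_\theta(t)+D(\theta,t))\,dt$.

**Sliced-Wasserstein distance.** By definition $\mathrm{SW}_2^2(\mu,\rho)=\int\mathrm W_2^2(\mu_\theta,\rho_\theta)\,d\theta$, where $d\theta$ is the uniform probability measure on the sphere. Hence, for $\mu=\mu_X$,
$$F(X)=\iint\Psi_\theta\big(t,H_\theta(t)+D(\theta,t)\big)\,dt\,d\theta.\tag{2}$$
We always write $f=\mu-\rho$.

## 3. Relocation dynamics for the discrete Sliced-Wasserstein distance

**Relocation-stable clouds.** Let $X^{i\to x}$ be the cloud obtained from $X$ by replacing $X_i$ with $x$.

**Definition 3.1.** A cloud $X\in(\mathbb R^d)^N$ is *relocation-stable* if
$$F(X^{i\to x})\ge F(X)-\frac{N^{-2-1/d}}{\log N}\qquad\text{for all }i\text{ and all }x\in\Omega.\tag{3}$$

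Global minimizers exist, since $F$ is continuous and coercive, and they are relocation-stable. The tolerance in (3) allows an algorithm to stop in finite time.

**Descent lemma.** A gradient step makes no progress at a critical point. A relocation always makes progress until the loss is of order $N^{-1-1/d}$.

**Proposition 3.2.** *For every $X\in\mathbb B^N$,*
$$\min_{i,\ x\in\Omega}F(X^{i\to x})\le\Big(1-\frac1{4N}\Big)F(X)+CN^{-2-1/d}.\tag{4}$$

The proof, in Appendix B.1, averages relocations along an optimal transport plan from $\mu_X$ to $\rho$. Averaging over test swaps is a familiar device in the analysis of local search (Arya et al., 2004). Here the second-order cost of the swaps is controlled by $\mathrm W_2(\mu_X,\rho)$, which is in turn controlled by $F(X)$.

**Theorem 3.3 (Optimal rates).** *For $N$ large enough, every relocation-stable cloud lies in $\mathbb B^N$ and satisfies*
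$$\mathrm{SW}_2(\mu_X,\rho)\lesssim N^{-\frac12-\frac1{2d}},\qquad \mathrm W_2(\mu_X,\rho)\lesssim N^{-\frac1d}.\tag{5}$$
*The reverse inequalities hold for every cloud of $N$ points.*

Thus optimizing the sliced distance solves the Wasserstein quantization problem up to a constant factor.

**Corollary 3.4 (Global convergence).** *Start from any $X\in\mathbb B^N$. As long as the current cloud is not relocation-stable, apply the best relocation, followed by any finite number of gradient steps of size in $(0,Nd)$ if the particles are distinct. This procedure stops after at most $CN\log N$ relocations.*

Both results are proved in Appendix B.2.

## 4. Microscopic structure of stable clouds

### 4.1. Quasi-uniformity

**Theorem 4.1 (Stable clouds are quasi-uniform).** *Let $\Omega'\subset\operatorname{int}\Omega$ be compact. There are $c,C,N_0>0$ such that every relocation-stable cloud with $N\ge N_0$ has the following properties.*

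*(a) Separation: $|X_i-X_j|\ge cN^{-1/d}$ whenever $X_i\in\Omega'$ and $j\ne i$.*

*(b) Covering: every $x\in\Omega'$ lies within $CN^{-1/d}$ of a particle.*

*(c) Rigidity: for $x\in\Omega'$, $N^{-1/d}\le r\le c$ and $\varphi\in C_c^\infty(B(0,1))$,*
$$\Big|\sum_i\varphi\Big(\frac{X_i-x}r\Big)-N\!\int\varphi\Big(\frac{y-x}r\Big)d\rho(y)\Big|\le C\|\varphi\|_{C^{d+2}}\Big(1+r^dN^{\frac{d-1}{2d}}\Big).\tag{6}$$

The exponents in (a) and (b) are optimal by volume comparison. By (c), a smoothed count has bounded error in every interior ball holding up to $N^{(d+1)/(2d)}$ particles. For independent samples, the error grows like the square root of the count.

Criticality does not imply these conclusions. Let $\rho$ be uniform on the unit ball, and let $b_i=N\int_{(i-1)/N}^{i/N}Q_\theta$, which does not depend on $\theta$. By the gradient formula of Vauthier et al. (2025, Proposition 3.1), the aligned cloud $X_i=\big(d\int|\theta_1|\,d\theta\big)b_ie_1$ is critical. Its separation is of order $1/N$.

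A loss of optimal order does not imply them either. Doubling every point of a minimizer preserves (5) and destroys (a). For holes, the energy argument of Brauchart et al. (2015) gives only the radius $N^{-(d+1)/(d(2d+1))}$.

### 4.2. Technical tools for Theorem 4.1

Fix $x_*$ and $0<r_*\le1/6$ with $\overline B(x_*,6r_*)\subset\operatorname{int}\Omega$, and set $B_j=B(x_*,jr_*)$. By compactness, it suffices to prove the theorem with $B_1$ in place of $\Omega'$. From now on, $X$ is relocation-stable and $N$ is large.

Choose a smooth positive function $w$ on $\mathbb S^{d-1}\times\mathbb R$ with $w(-\theta,-t)=w(\theta,t)$, equal to $1/\rho_\theta(t)$ when $|t-x_*\cdot\theta|\le5r_*$. Define
$$K(x,y)=\frac12\int\Big|\int_{y\cdot\theta}^{x\cdot\theta}w(\theta,t)\,dt\Big|\,d\theta,\qquad V(x)=-\int K(x,y)\,df(y).\tag{7}$$
The kernel $K$ is a weighted measure of the hyperplanes separating $x$ from $y$. The potential $V$ is the first variation of the linearized loss.

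**Proposition 4.2.** *There is a function $R$ on $B_5$, with $|R|\lesssim h^{d+1}$, such that for $x,X_i\in B_5$,*
$$N\big(F(X^{i\to x})-F(X)\big)=(V+R)(x)-(V+R)(X_i)+(1+o(1))\,h^dK(x,X_i).\tag{8}$$
*In particular, for some constant $C_1$,*
$$V(x)\ge V(X_i)-C_1h^d\big(|x-X_i|+h\big).\tag{9}$$

Inequality (9) gives no upper bound on $V$ inside a hole. To obtain one, we use that $V$ solves an elliptic equation of order $2s$ whose right-hand side is close to $\mu_X-\rho$. Away from the particles, the positive density $\rho$ acts as an absorption term. The next estimate exploits this and replaces the maximum principle. Symbol classes are recalled in Appendix A.3.

**Proposition 4.3.** *Let $L$ be a real pseudodifferential operator with symbol $l\in S^{2s}$, where $\operatorname{Re}l\ge c|\xi|^{2s}-C$ for some $c,C>0$. Let $\kappa>0$, and let $\varepsilon>0$ be small enough. Suppose that a real function $v\in H^s$ satisfies $\|v\|_{H^s}^2\le\varepsilon$ and*
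$$\langle Lv,\zeta v\rangle+\kappa\int\zeta|v|\le\varepsilon\int\zeta\qquad\text{for all }0\le\zeta\in C_c^\infty(B_4).\tag{10}$$
*Then $|v|\lesssim\varepsilon$ on $B_3$, with a constant depending only on $L$, $\kappa$ and $r_*$.*

Sobolev embedding alone would give $\sqrt\varepsilon$. The proof draws on energy methods for higher-order equations with absorption (Bernis, 1986) and on weighted estimates in the style of Agmon (1982). We apply the proposition to the difference between $V$ and a Lipschitz envelope of its values at the particles, which gives a two-sided bound.

**Proposition 4.4.** *For $x,x'\in B_3$, we have $|V(x)-V(x')|\lesssim h^d(|x-x'|+h)$.*

These propositions are proved in Appendices B.3–B.5. Parts (b) and (c) of the theorem follow in Appendix B.6. Separation needs a further argument, because the bound on the nonlinear remainder $R$ is as large as the gain from pulling two close particles apart. In Appendix B.7 we use cancellation between directions to show that $R$ is nearly affine below the scale $h$.

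**Remark 4.5.** The results also hold for the planar sliced-uniform measure of Vauthier et al. (2025), although its density is unbounded. Its quantile functions are affine, so Lemma A.1 is immediate and $R=0$. A global upper bound on the density is otherwise used only in Lemma B.1, which is then not needed.

## 5. Conclusion

For the targets considered here, stability under the move of one particle forces optimal accuracy and a quasi-uniform arrangement in the interior. This gives a rigorous form to the blue-noise behavior observed in sliced optimal transport sampling.

Our analysis has limitations. It concerns the exact loss, and its constants depend on the dimension. Corollary 3.4 counts relocations, each of which requires a search over particles and positions. We do not show that gradient descent alone reaches a stable cloud.

Several questions remain open. Theorem 4.1 does not describe the boundary layer, where $1/\rho_\theta$ blows up. Polytopes and targets with unbounded support are not covered. Finally, we do not know whether $N^{1+1/d}\min F$ converges.

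## A. Some useful results

### A.1. Projections of the target

The densities $\rho_\theta$ are bounded by a constant $\beta$. Hyperplanes through interior points of $\Omega$ meet $\partial\Omega$ transversally. Hence $H_\theta(t)$ is smooth in $(\theta,t)$ for $t\in I_\theta$, and $Q_\theta(q)$ is smooth in $(\theta,q)$ for $0<q<1$. We have $Q_\theta'(H_\theta(t))=1/\rho_\theta(t)$. Set $m(q)=\min(q,1-q)$.

**Lemma A.1.** *The following hold for $q,q'\in(0,1)$, uniformly in $\theta$.*

*(a) $Q_\theta'(q)\lesssim m(q)^{1/d-1}$. Hence $|Q_\theta(q)-Q_\theta(q')|\lesssim|q-q'|^{1/d}$.*

*(b) $Q'_\theta(q)\lesssim Q'_\theta(q')$ if $q\le3/4$ and $q'\le2q$, and also if $1-q\le3/4$ and $1-q'\le2(1-q)$. In particular, $Q_\theta'(q)\asymp Q_\theta'(q')$ if $|q-q'|\le m(q)/2$.*

*(c) The function $\omega(y)=\int\rho_\theta(y\cdot\theta)^{-1}d\theta$ belongs to $L^2(\rho)$.*

*Proof.* Write $I_\theta=(\alpha,\alpha')$. Let $\sigma(t)$ be the area of $\Omega\cap\{x\cdot\theta=t\}$ and let $v(t)=\int_\alpha^t\sigma$. Then $\rho_\theta\asymp\sigma$ and $H_\theta\asymp v$. By the Brunn–Minkowski inequality, $\sigma^{1/(d-1)}$ is concave.

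Let $t=Q_\theta(q)$ with $q\le3/4$, so that $\alpha'-t\ge1/(4\beta)$. For $t'\le t$, concavity gives
$$\sigma(t)\ge\Big(\frac{\alpha'-t}{\alpha'-t'}\Big)^{d-1}\sigma(t')\gtrsim\sigma(t').$$
In particular $v(t)\lesssim(t-\alpha)\sigma(t)$. The cap $\Omega\cap\{x\cdot\theta\le t\}$ contains a homothetic copy of $\Omega$ with ratio $(t-\alpha)/(\alpha'-\alpha)$, so $v(t)\gtrsim(t-\alpha)^d$. Thus $\sigma(t)\gtrsim v(t)^{1-1/d}$.

If $t'\ge t$ and $H_\theta(t')\le2q$, comparison with a cone gives
$$\sigma(t')\le\frac{d\,v(t')}{t'-\alpha}\lesssim\frac{v(t)}{t-\alpha}\lesssim\sigma(t).$$
These estimates, for $\theta$ and for $-\theta$, prove (a) and (b).

Since $\partial\Omega$ is smooth, there is $r_0>0$ such that each $y\in\operatorname{int}\Omega$ lies in a ball $B(z,r_0)\subset\Omega$ with $r_0-|y-z|=\delta:=\min(r_0,\operatorname{dist}(y,\partial\Omega))$. Let $\phi$ be the angle between $\theta$ and $y-z$. The section of this ball gives $\rho_\theta(y\cdot\theta)\gtrsim(\delta+\sin^2\phi)^{(d-1)/2}$. Therefore
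$$\omega(y)\lesssim\int_0^\pi\frac{\sin^{d-2}\phi\,d\phi}{(\delta+\sin^2\phi)^{(d-1)/2}}\lesssim1+|\log\delta|,$$
which proves (c). ∎

### A.2. Comparison of distances

We use the following inequality of Peyre (2018), valid for probability measures $\nu,\nu'$:
$$\mathrm W_2(\nu,\nu')\le2\sup\Big\{\int u\,d(\nu-\nu'):\ u\text{ smooth},\ \int|\nabla u|^2d\nu'\le1\Big\}.\tag{11}$$

**Lemma A.2.** *For every probability measure $\mu$ on $\mathbb B$,*
$$\|f\|_{H^{-s}}^2\lesssim\iint D^2\,dt\,d\theta\lesssim\mathrm{SW}_2^2(\mu,\rho),\qquad \mathrm W_2(\mu,\rho)^{d+1}\lesssim\mathrm{SW}_2^2(\mu,\rho).$$

*Proof.* The first chain is as in Park & Slepčev (2023). The Fourier transform of $D(\theta,\cdot)$ is $\hat f(\tau\theta)/(i\tau)$, so $\iint D^2$ is a constant multiple of $\int|\hat f|^2|\xi|^{-2s}d\xi$. Also, $\rho_\theta\le\beta$ implies $\Psi_\theta(t,H_\theta(t)+D)\ge D^2/(2\beta)$.

For the last inequality, set $r=\mathrm{SW}_2(\mu,\rho)^{1/s}$. We may assume $0<r\le1$.

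Let $\delta(x)=\operatorname{dist}(x,\Omega)$. For $x\in\mathbb B\setminus\Omega$, let $n$ be the unit vector from the nearest point of $\Omega$ towards $x$. If $|\theta-n|\le c\delta(x)$, then $\operatorname{dist}(x\cdot\theta,I_\theta)\ge\delta(x)/2$. Hence $\int\delta^{d+1}d\mu\lesssim r^{d+1}$, and so $\int\delta^2d\mu\lesssim r^2$.

Let $g$ be the gauge of $\Omega$, let $P(x)=x/\max(1,g(x))^2$, and let $\mathbb B'=\mathbb B+B(0,2)$. The map $P:\mathbb B'\to\Omega$ is Lipschitz, is the identity on $\Omega$, and is bi-Lipschitz on $\mathbb B'\setminus\Omega$. Consequently
$$|P(x)-x|\lesssim\delta(x),\qquad\|u\circ P\|_{H^1(\mathbb B')}\lesssim\|u\|_{H^1(\Omega)}.$$
Set $\nu=P_\#(\mu*\gamma_r)$ and $\nu'=P_\#(\rho*\gamma_r)$. Then $\mathrm W_2(\mu,\nu)+\mathrm W_2(\rho,\nu')\lesssim r$, and $\nu'$ dominates a fixed positive multiple of Lebesgue measure on $\Omega$.

Take a smooth $u$ with mean zero on $\Omega$, and a cutoff $\chi\in C_c^\infty(\mathbb B')$ equal to $1$ on $\mathbb B+B(0,1)$. By Poincaré's inequality,
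$$\int u\,d(\nu-\nu')=\int(\chi\,u\circ P)*\gamma_r\,df\lesssim\|f\|_{H^{-s}}\,r^{1-s}\|u\|_{H^1(\Omega)}\lesssim r\|\nabla u\|_{L^2(\nu')}.$$
By (11), $\mathrm W_2(\nu,\nu')\lesssim r$. The triangle inequality concludes the proof. ∎

### A.3. Pseudodifferential operators

The class $S^m$ consists of the symbols satisfying $|\partial_x^\alpha\partial_\xi^{\alpha'}l|\le C_{\alpha\alpha'}\langle\xi\rangle^{m-|\alpha'|}$ for all multi-indices. We use the standard calculus (Hörmander, 1985, §18.1; Stein, 1993, Chapter VI). Operators of order $m$ map $H^t$ to $H^{t-m}$, and their adjoints have order $m$. An amplitude $l(x,y,\xi)$ defines an operator with symbol $l(x,x,\xi)$ modulo $S^{m-1}$. Elliptic operators have properly supported inverses modulo smoothing operators.

If $L$ has symbol $l\in S^{2s}$, the following hold, with constants that depend on finitely many $C_{\alpha\alpha'}$.

- **(P1)** Off the diagonal, the kernel of $L$ is smooth and is $O(|x-y|^{-n})$ for every $n\ge d+2s$.
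- **(P2)** For $0<\ell\le1$, $\|Lu\|_\infty\lesssim\ell^{-1}\|u\|_{C^d}+\ell\|u\|_{C^{d+2}}$. Indeed, the part of $L$ at frequency $2^j$ maps $C^n$ to $L^\infty$ with norm $O(2^{j(d+1-n)})$.
- **(P3)** (Gårding's inequality.) If $\operatorname{Re}l\ge c|\xi|^{2s}-C$, then $\operatorname{Re}\langle Lu,u\rangle\ge c'\|u\|_{H^s}^2-C'\|u\|_{L^2}^2$, where $c'>0$ and $C'$ also depend on $c,C$.

**Lemma A.3.** *On bounded sets, the kernel in (7) satisfies $K\asymp|x-y|$ and $|\nabla_x^jK|\lesssim|x-y|^{1-j}$ for $x\ne y$. It also satisfies $\nabla_x^2K\ge-C\,\mathrm{Id}$ in the sense of distributions. The operator $A$ with kernel $-K$ is, locally on $\mathbb R^d$, a pseudodifferential operator of order $-2s$ with positive principal symbol.*

*Proof.* Write $K(x,y)=\frac12\int|\theta\cdot(x-y)|\,\bar w(\theta,x,y)\,d\theta$, where
$$\bar w(\theta,x,y)=\int_0^1w\big(\theta,\theta\cdot(\tau x+(1-\tau)y)\big)\,d\tau$$
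is smooth, positive and even in $\theta$. The function $\int|\theta\cdot z|\bar w(\theta,x,y)\,d\theta$ is homogeneous of degree one in $z$. It is smooth for $z\ne0$, as one sees by rotating $z$ onto a fixed axis. This gives the first two bounds. The Hessian in $x$ of $|\theta\cdot(x-y)|\bar w$ is a positive semidefinite measure plus a bounded function, which gives the third.

The identity $\pi|t|=\int_{\mathbb R}(1-\cos\tau t)\tau^{-2}d\tau$ yields, for some $c_d>0$,
$$-K(x,y)=c_d\int\big(\cos(\xi\cdot(x-y))-1\big)\,\bar w(\xi/|\xi|,x,y)\,|\xi|^{-2s}\,d\xi.$$
Up to a smooth kernel, $A$ therefore has amplitude $c_d\bar w(\xi/|\xi|,x,y)|\xi|^{-2s}$, cut off near $\xi=0$. ∎

## B. Proofs

### B.1. Proof of Proposition 3.2

Let $\pi=\frac1N\sum_i\delta_{X_i}\otimes\pi_i$ be a $\mathrm W_2$-optimal plan between $\mu_X$ and $\rho$, and set
$$S=\sum_i\int\big(F(X^{i\to y})-F(X)\big)\,d\pi_i(y).$$
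The best relocation changes $F$ by at most $S/N$. It therefore suffices to prove that $S\le-F(X)/4+Ch^{d+1}$.

Fix $(\theta,t)$. Write $Q=Q_\theta$, $\psi=\Psi_\theta(t,\cdot)$, $q=H_\theta(t)$ and $p=q+D\in\frac1N\mathbb Z$. The masses crossing the hyperplane in the two directions are
$$J_+=\pi\{x\cdot\theta\le t<y\cdot\theta\},\qquad J_-=\pi\{y\cdot\theta\le t<x\cdot\theta\}.$$
They satisfy $J_+-J_-=D$ and $J:=\min(J_+,J_-)\le\min(m(p),m(q))$.

A relocation counted in $J_\pm$ changes $p$ by $\mp1/N$. By (2), $S=\iint(\Gamma_1+\Gamma_2)\,dt\,d\theta$, where $p'=p-\operatorname{sgn}(D)/N$ and
$$\Gamma_1=N|D|\big(\psi(p')-\psi(p)\big),\qquad\Gamma_2=NJ\big(\psi(p+\tfrac1N)-2\psi(p)+\psi(p-\tfrac1N)\big).$$
We set $\Gamma_2=0$ when $J=0$, which includes the case $t\notin I_\theta$.

*The term $\Gamma_1$.* If $D=0$ or $N|D|\ge1$, convexity and $\psi(q)=0$ give $\Gamma_1\le-\psi(p)$. Otherwise $q\notin\{0,1\}$, so $t=Q(q)\in I_\theta$. Both $p$ and $p'$ are then within $1/N$ of $q$, and Lemma A.1(a) gives $\psi(p),\psi(p')\lesssim h^{d+1}$. In all cases,
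$$\Gamma_1\le-\psi(p)+Ch^{d+1}\mathbf 1_{I_\theta}(t).$$

*The term $\Gamma_2$.* We have
$$\Gamma_2=NJ\int_{p-1/N}^p\big(Q(u+\tfrac1N)-Q(u)\big)\,du.$$
Let $k\ge2$ be a constant to be chosen. If $J\le k/N$, then $\Gamma_2\lesssim kh^{d+1}$ by Lemma A.1(a).

If $J>k/N$, then $m(p)>2/N$, and Lemma A.1(b) gives $\Gamma_2\lesssim JQ'(p)/N$. There are two cases.

- If $|D|\le m(p)/2$, then $Q'(p)\lesssim Q'(q)$. Hence $\Gamma_2\lesssim h^dJ/\rho_\theta(t)$.
- If $|D|>m(p)/2$, restrict the integral $\psi(p)=\int_q^p(p-u)Q'(u)\,du$ to $|u-p|\le m(p)/2$. This gives $\psi(p)\gtrsim Q'(p)m(p)^2\ge kJQ'(p)/N$. For $k$ large enough, $\Gamma_2\le\psi(p)/2$.

Fixing such a $k$ and integrating, we obtain
$$S\le-\tfrac12F(X)+Ch^{d+1}+Ch^d\int\!\!\int_{I_\theta}\frac J{\rho_\theta(t)}\,dt\,d\theta.$$

When $q\le1/2$ we bound $J$ by $J_-$, and otherwise by $J_+$. By Lemma A.1(b), each pair $(x,y)$ counted in this way satisfies $1/\rho_\theta(t)\lesssim1/\rho_\theta(y\cdot\theta)$. A pair is counted only when $t$ lies between $x\cdot\theta$ and $y\cdot\theta$. Lemmas A.1(c) and A.2 therefore give
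$$\int\!\!\int_{I_\theta}\frac J{\rho_\theta}\lesssim\int|x-y|\,\omega(y)\,d\pi\lesssim\mathrm W_2(\mu_X,\rho)\lesssim F(X)^{1/(d+1)}.$$
Young's inequality gives $Ch^dF^{1/(d+1)}\le F/4+C'h^{d+1}$, which completes the proof. ∎

### B.2. Proofs of Theorem 3.3 and Corollary 3.4

Moving $X_i$ to $0$ while keeping the one-dimensional assignments gives
$$N\big(F(X^{i\to0})-F(X)\big)\le-\frac{|X_i|^2}{2d}+R_\Omega|X_i|.$$
If $|X_i|>4dR_\Omega$, the right side is at most $-4dR_\Omega^2$. This contradicts (3) for large $N$, so stable clouds lie in $\mathbb B^N$. Then (3) and (4) give $F(X)\lesssim h^{d+1}$, and Lemma A.2 gives $\mathrm W_2(\mu_X,\rho)\lesssim h$.

For any cloud, the balls $B(X_i,ch)$ cover at most half the volume of $\Omega$ when $c$ is small. Hence $\mathrm W_2(\mu_X,\rho)\gtrsim h$. Lemma A.2, applied to a global minimizer, then gives $\min F\gtrsim h^{d+1}$. This proves the theorem.

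For the corollary we use Vauthier et al. (2025, Propositions 3.1–3.3). A gradient step of size $\lambda\in(0,Nd)$ from a cloud of distinct particles keeps them distinct and does not increase $F$. It replaces each $X_i$ by a convex combination of $X_i$ and a point $d\int b_\theta\,\theta\,d\theta$ with $b_\theta\in I_\theta$. This point has norm at most $dR_\Omega$, so the iterates stay in $\mathbb B^N$.

Since $F$ is uniformly bounded on $\mathbb B^N$, (4) gives $F\lesssim N^{-1-1/d}$ after $O(N\log N)$ relocations. Each later relocation gains more than $N^{-2-1/d}/\log N$, so there are at most $O(N\log N)$ of them. ∎

In the rest of the appendix we use the following consequence of Theorem 3.3 and Lemma A.2:
$$\|f\|_{H^{-s}}^2+\iint D^2\,dt\,d\theta\lesssim h^{2s}.\tag{12}$$

### B.3. Proof of Proposition 4.2

The function $D(\theta,\cdot)$ is a nondecreasing function minus a $\beta$-Lipschitz function. Hence
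$$\sup_tD(\theta,t)^2\le2\beta\int|D(\theta,t)|\,dt\le2\beta\,\mathrm W_2(\mu_X,\rho)=o(1).$$
On hyperplanes meeting $B_5$, both $H_\theta$ and $p=H_\theta+D$ therefore stay in a compact subinterval of $(0,1)$. On these hyperplanes, define for small $z$
$$\Phi(\theta,t,z)=t-Q_\theta(H_\theta(t)+z)+w(\theta,t)z.$$
By Taylor's formula, $\Phi$ is $z^2$ times a smooth function. Set
$$R(x)=\int\!\!\int_{x_*\cdot\theta}^{x\cdot\theta}\Phi\big(\theta,t,D(\theta,t)\big)\,dt\,d\theta.\tag{13}$$
Then $|R|\lesssim h^{d+1}$ by (12).

Since $f$ has total mass zero, $\int\operatorname{sgn}(t-y\cdot\theta)\,df(y)=2D(\theta,t)$ for almost every $t$. It follows from (7) that
$$V(x)-V(x')=-\int\!\!\int_{x'\cdot\theta}^{x\cdot\theta}wD\,dt\,d\theta.$$

Moving $X_i$ to $x$ changes $p$ only for $t$ between $X_i\cdot\theta$ and $x\cdot\theta$. The change is $\mp1/N$ when $\pm(x-X_i)\cdot\theta>0$, and
$$N\big(\Psi_\theta(t,p\mp\tfrac1N)-\Psi_\theta(t,p)\big)=\pm\big(t-Q_\theta(p)\big)+(1+o(1))\frac{w(\theta,t)}{2N}.$$
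Here $t-Q_\theta(p)=-wD+\Phi(\theta,t,D)$, so integration gives (8). Inequality (9) follows from (8), (3) and $K\lesssim|x-y|$. ∎

### B.4. Proof of Proposition 4.3

*Step 1: a weighted inequality.* For $x_0\in\mathbb R^d$ and $0<\ell\le1$, let $\eta(x)=\langle(x-x_0)/\ell\rangle^{-k}$ with $k=d+\frac12$. Note that $k<2s$ and $2k=2s+d$. We claim that there are $c_0,C_0>0$, depending only on $L$, such that every real $v\in H^s$ satisfies
$$c_0\,\ell^{d-2s}v(x_0)^2\le\langle Lv,\eta^2v\rangle+C_0\,\ell^{-2s}\int\eta^2v^2.\tag{14}$$
By density we may take $v\in C_c^\infty$.

The substitution $x=x_0+\ell z$ removes the powers of $\ell$ and turns $\eta$ into $\langle z\rangle^{-k}$. It replaces $L$ by the operator $\tilde L$ with symbol $\tilde l(z,\xi)=\ell^{2s}l(x_0+\ell z,\xi/\ell)$. Uniformly in $x_0$ and $\ell$,
$$|\partial_z^\alpha\partial_\xi^{\alpha'}\tilde l|\lesssim(\ell+|\xi|)^{2s-|\alpha'|},\qquad\operatorname{Re}\tilde l\ge c|\xi|^{2s}-C.$$
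Split $\tilde l$ smoothly into a low part, supported in $|\xi|\le2$, and a high part, supported in $|\xi|\ge1$. Conjugation by $\eta$ multiplies kernels by $\eta(z)/\eta(z')\lesssim\langle z-z'\rangle^k$.

Decompose the low part dyadically, down to the scale $\ell$. By integration by parts, the piece at frequency scale $t$ has kernel $O(t^{d+2s}\langle t(z-z')\rangle^{-n})$ for every $n$. The sum of these kernels is $O(\langle z-z'\rangle^{-d-2s})$. Since $k<2s$, the conjugated low part is bounded on $L^2$.

The high part is uniformly in $S^{2s}$. Split its kernel smoothly into the regions $|z-z'|\ge1$ and $|z-z'|\le2$. By (P1), the first piece is bounded on $L^2$ after conjugation. In the second region, $\eta(z)/\eta(z')$ has bounded derivatives of all orders and equals $1$ on the diagonal. The conjugated second piece therefore has the same symbol as the high part, modulo $S^{2s-1}$.

Applying (P3) to $u=\eta v$, we get
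$$\langle\tilde Lv,\eta^2v\rangle=\langle\eta\tilde L\eta^{-1}u,u\rangle\ge c'\|u\|_{H^s}^2-C_0\|u\|_{L^2}^2.$$
Since $s>d/2$, we have $v(0)^2=u(0)^2\lesssim\|u\|_{H^s}^2$. This proves (14).

*Step 2: choice of the scale.* Let $n=3d+2$, and let $x_0$ maximize $\operatorname{dist}(x,\partial B_4)^n|v(x)|$ on $\overline{B_4}$. We may assume that the maximum is positive. Set
$$U=|v(x_0)|,\qquad r=\tfrac12\operatorname{dist}(x_0,\partial B_4),\qquad\ell^{2s}=2^nC_0U/\kappa.$$
Since $U\lesssim\sqrt\varepsilon$, we have $\ell\le1$ for small $\varepsilon$. On $B(x_0,r)$ we have $|v|\le2^nU$, and hence $C_0\ell^{-2s}v^2\le\kappa|v|$.

Take $\zeta_0\in C_c^\infty(B(x_0,r))$ with values in $[0,1]$, equal to $1$ on $B(x_0,r/2)$, and with $|\nabla^j\zeta_0|\lesssim r^{-j}$. In (14), split $\eta^2=\zeta_0\eta^2+(1-\zeta_0)\eta^2$.

By (10), the first part contributes at most $\varepsilon\int\eta^2\lesssim\varepsilon\ell^d$. For the second part,
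$$\|(1-\zeta_0)\eta^2\|_{C^{d+1}}\lesssim\ell^{2k}r^{-2k-d-1}=\ell^{2k}r^{-n}.$$
Its contribution is thus at most $C(1+\ell^{-2s})\ell^{2k}r^{-n}\|v\|_{H^s}^2\lesssim\varepsilon\ell^dr^{-n}$.

We conclude that $\ell^{-2s}U^2\lesssim\varepsilon r^{-n}$. By the choice of $\ell$, this means $r^nU\lesssim\varepsilon$. The choice of $x_0$ then gives $|v|\lesssim\varepsilon$ on $B_3$. ∎

### B.5. Proof of Proposition 4.4

*The equation for $V$.* Let $L_0$ be a properly supported parametrix of the operator $A$ of Lemma A.3. Since $A$ is real, we can take $L_0$ real. Fix $\chi\in C_c^\infty(B_5)$ with values in $[0,1]$, equal to $1$ near $\overline{B_4}$. The operator
$$L=\chi L_0+(1-\chi)(1-\Delta)^s$$
satisfies the assumptions of Proposition 4.3 and does not depend on $X$ or $N$.

Recall that $V=Af$, with $f$ supported in $\mathbb B$. The operator $L_0A-\mathrm{Id}$ is smoothing, and the kernel of $L_0$ is smooth off the diagonal. Thus (12) gives
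$$\|\chi V\|_{H^s}\lesssim h^s,\qquad L(\chi V)=f+g\ \text{ on }B_4,\qquad\|g\|_{L^\infty(B_4)}\lesssim h^s.\tag{15}$$
In particular, $\|\chi V\|_\infty\lesssim h^s$.

*The envelope.* By (5), $B_4$ contains a particle when $N$ is large. Define
$$V_0(x)=\max_{X_i\in B_4}\big(V(X_i)-C_1h^d|x-X_i|\big).$$
This function is $C_1h^d$-Lipschitz, and $|V_0(x_*)|\lesssim h^s$. We have $V\le V_0$ at the particles of $B_4$. By (9), $V\ge V_0-C_1h^{d+1}$ on $B_4$.

For a constant $\Lambda\ge1$ to be chosen, and $N$ so large that $\Lambda h\le1$, set
$$V_1=V_0*\gamma_{\Lambda h}+C_1\Lambda h^{d+1}.$$
Then $V_0\le V_1\le V_0+2C_1\Lambda h^{d+1}$. For $j\ge1$, we also have
$$\|\chi(V_1-V_0(x_*))\|_{C^j}\lesssim h^d(\Lambda h)^{1-j}.$$
Interpolating between $H^1$ and $H^{d+1}$, and using (P2) with $\ell=\Lambda h$, we obtain
$$\|\chi V_1\|_{H^s}\lesssim h^s,\qquad\|L(\chi V_1)\|_\infty\lesssim h^s+\Lambda^{-d},$$
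with constants independent of $\Lambda$.

*Absorption.* Let $v=\chi(V-V_1)$, so that $\|v\|_{H^s}^2\lesssim h^{d+1}$. On $B_4$,
$$Lv=\mu_X-\sigma,\qquad\sigma=\rho-g+L(\chi V_1).$$
Set $\kappa=\frac12\inf_\Omega\rho$. Fixing $\Lambda$ large and then taking $N$ large, we have $\kappa\le\sigma\le C$ on $B_4$.

Moreover, $v\le0$ at the particles of $B_4$, and $v\ge-Ch^{d+1}$ on $B_4$. For $0\le\zeta\in C_c^\infty(B_4)$, it follows that
$$\langle Lv,\zeta v\rangle=\int\zeta v\,d\mu_X-\int\zeta v\sigma\le-\kappa\int\zeta|v|+Ch^{d+1}\int\zeta.$$
Proposition 4.3, with $\varepsilon=Ch^{d+1}$, gives $|V-V_1|\lesssim h^{d+1}$ on $B_3$. Since $V_1$ is $C_1h^d$-Lipschitz, the result follows. ∎

### B.6. Proof of Theorem 4.1(b) and (c)

Let $x\in B_2$, $h\le r\le r_*/2$ and $u=\varphi((\cdot-x)/r)$, where $\|\varphi\|_{C^{d+2}}\le1$. Apply (P2) with $\ell=r$ on $B(x,2r)$, and (P1) elsewhere. This gives
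$$|L^*u(y)|\lesssim r^d(r+|y-x|)^{-2d-1}.$$
By (15),
$$\int u\,df=\int\chi\,(V-V(x))\,L^*u+V(x)\int u\,L\chi-\int gu.$$
The last two terms are $O(h^sr^d)$, and so is the part of the first integral outside $B_3$. By Proposition 4.4, the part inside $B_3$ is at most
$$Ch^dr^d\int(r+|y-x|)^{-2d}\,dy\lesssim h^d.$$
Thus $|\int u\,df|\lesssim h^d+h^sr^d$, which is (6).

Now fix a nonzero $\varphi\ge0$, so that $\int u\,d\rho\gtrsim r^d$. If $r$ is a large constant multiple of $h$, then $\int u\,d\mu_X>0$. This proves (b). ∎

Taking $\varphi\ge\mathbf 1_{B(0,1/2)}$, and using the total mass for large radii, we also get
$$(\mu_X+\rho)(B(x,r))\lesssim r^d\qquad\text{for all }x\in B_2,\ r\ge h.\tag{16}$$

### B.7. Proof of Theorem 4.1(a)

We first estimate the discrepancy on the hyperplanes through a given point. Set $G_x(\theta)=D(\theta,x\cdot\theta)$, and let $\|\cdot\|$ denote the norm of $L^2(d\theta)$.

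**Lemma B.1.** *If $x,x'\in B_{3/2}$, $0<a\le h$ and $|x-x'|\le2a$, then*
$$\|G_x\|^2\lesssim h^d,\qquad\|G_x-G_{x'}\|^2\lesssim h^d(a/h)^{1/2}+h^{2d}.$$

*Proof.* Choose $\zeta\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,d$. The function $\psi=\mathbf 1_{[0,\infty)}-\mathbf 1_{[0,\infty)}*\zeta$ is bounded and supported in $[-1,1]$. Its moments of orders $0,\dots,d-1$ vanish.

For $0<b\le h$, smoothness of $H_\theta$ gives
$$G_x(\theta)=(D(\theta,\cdot)*\zeta_b)(x\cdot\theta)+h^dZ_x(\theta)+O(b^{d+1}),\qquad Z_x(\theta)=\sum_k\psi\Big(\frac{(x-X_k)\cdot\theta}b\Big).$$
By Cauchy–Schwarz in $t$ and (12), the first term has squared norm $O(b^{-1}h^{d+1})$. Its increment between $x$ and $x'$ has squared norm $O(a^2b^{-3}h^{d+1})$. We claim that
$$\|Z_x\|^2\lesssim1+Nb/h.\tag{17}$$
The two bounds of the lemma then follow by taking $b=h$ and $b=\sqrt{ah}$, respectively.

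*Correlations.* Let $\mathcal C(y,z)=\int\psi(y\cdot\theta/b)\,\psi(z\cdot\theta/b)\,d\theta$. Suppose $|z|\le|y|$ and $|y|\ge2h$, and set $\sigma=\operatorname{dist}(z,\mathbb Ry)$. We show that
$$|\mathcal C(y,z)|\lesssim\frac b{|y|}\Big(1+\frac\sigma h\Big)^{-d}.\tag{18}$$
Write $\theta=u\,y/|y|+\sqrt{1-u^2}\,\theta'$, where $\theta'$ is uniform on the unit sphere of $y^\perp$ and independent of $u$. The first factor vanishes unless $|u|\le b/|y|\le1/2$, an event of probability $O(b/|y|)$. This proves (18) when $\sigma<8b$.

Suppose $\sigma\ge8b$, and fix such a $u$. Then $z\cdot\theta=t_0+\sqrt{1-u^2}\,\sigma\theta_1'$, where $|t_0|\le b$ and $\theta_1'$ is a coordinate of $\theta'$. The second factor vanishes unless $|\theta_1'|\le1/2$. For $d=2$ this never happens. For $d\ge3$, $\theta_1'$ has a smooth density on $[-1/2,1/2]$. Taylor expansion of this density and the vanishing moments of $\psi$ show that the conditional expectation is $O((b/\sigma)^{d+1})$. This proves (18).

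*Counting.* Partition $\mathbb R^d$ into cubes $T$ of side $h$, and let $n_T$ be the number of particles in $T$. On $T$ we have $\mu_X*\gamma_{2\sqrt d\,h}\gtrsim n_T$. Hence, by (12),
$$h^d\sum_Tn_T^2\lesssim\|\rho\|_{L^2}^2+h^{-2s}\|f\|_{H^{-s}}^2\lesssim1.\tag{19}$$
Now $\|Z_x\|^2$ is the sum of $\mathcal C(y,z)$ over $y=x-X_k$ and $z=x-X_{k'}$. By symmetry we may restrict to $|z|\le|y|$. There are three types of pairs.

- *$|y|<2h$.* By (16) there are $O(1)$ such pairs.
- *$|y|\ge2h$ and $|z|\le r_*/4$.* By (16), cubes meeting $\overline B(x,r_*/4)$ contain $O(1)$ particles. For fixed $y$, the sum of $(1+\sigma/h)^{-d}$ over these $z$ is therefore $O(|y|/h)$. The total contribution is $O(Nb/h)$.
- *$r_*/4<|z|\le|y|\lesssim1$.* Here (18) is bounded by the symmetric kernel $Cb(1+|y\wedge z|/h)^{-d}$. This kernel changes by a bounded factor when the particles move within their cubes. Its row sums over the cubes concerned are $O(b/h)$. Using $2n_Tn_{T'}\le n_T^2+n_{T'}^2$ and (19), the total contribution is $O(Nb/h)$.

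This proves (17). ∎

Let $X_i\in B_1$ and $j\ne i$. We may assume that $\delta=|X_i-X_j|\le h$. Take a vector $e$ with $0<|e|=a\le h$, and write
$$\Delta_eu=u(X_i+e)+u(X_i-e)-2u(X_i).$$

*Step 1: the nonlinear remainder.* With $x_\tau=X_i+\tau e$, formula (13) gives
$$\Delta_eR=\int_0^1\!\!\int(e\cdot\theta)\big[\Phi(\theta,x_\tau\cdot\theta,G_{x_\tau})-\Phi(\theta,x_{-\tau}\cdot\theta,G_{x_{-\tau}})\big]\,d\theta\,d\tau.$$
Since $\Phi$ is $z^2$ times a smooth function,
$$|\Phi(\theta,t,z)-\Phi(\theta,t',z')|\lesssim|z-z'|(|z|+|z'|)+|t-t'|z^2.$$
Cauchy–Schwarz and Lemma B.1 yield
$$|\Delta_eR|\lesssim h^da\big((a/h)^{1/4}+h\big).\tag{20}$$

*Step 2: the linear potential.* We show that
$$\Delta_e\big[V+h^dK(\cdot,X_i)+h^dK(\cdot,X_j)\big]\le Ch^{d-1}a^2.\tag{21}$$
Choose $\vartheta\in C_c^\infty(B(0,1))$ with integral $1$ and vanishing moments of orders $1,\dots,d$. Set $K_h(\cdot,y)=K(\cdot,y)*\vartheta_h$ and $E=B(X_i,3h)$. Then
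$$V=V*\vartheta_h-\int_{E^c}(K-K_h)\,df+\int_EK_h\,df+\int_EK\,d\rho-h^d\sum_{X_k\in E}K(\cdot,X_k),$$
where the integrals are in the second variable. On $\overline B(X_i,h)$, each of the first four terms has Hessian $O(h^{d-1})$:

- For the first, use Proposition 4.4 and $\int\nabla^2\vartheta_h=0$.
- For the second, Taylor's formula and Lemma A.3 give $|\nabla_x^2(K-K_h)|\lesssim h^{d+1}|y-X_i|^{-d-2}$. Sum over dyadic annuli using (16).
- For the third, $|\nabla_x^2K_h|\lesssim1/h$ and $|f|(E)\lesssim h^d$.
- For the fourth, $|\nabla_x^2K|\lesssim|x-y|^{-1}$, which is locally integrable because $d\ge2$.

The last sum has $O(1)$ terms by (16), including $k=i$ and $k=j$. Each of the other terms satisfies $-\Delta_eK(\cdot,X_k)\le Ca^2$ by Lemma A.3. This proves (21).

*Step 3: conclusion.* Add the expansions (8) at $x=X_i+e$ and $x=X_i-e$. Stability gives
$$\Delta_eV+\Delta_eR+h^d\Delta_eK(\cdot,X_i)\ge-o(h^{d+1}).$$
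Together with (20) and (21), this implies
$$\Delta_eK(\cdot,X_j)\le Ca(a/h)^{1/4}+o(h).$$
On the other hand, $K\asymp|x-y|$ and the triangle inequality give $\Delta_eK(\cdot,X_j)\ge2ca-C\delta$.

Take $a=\epsilon h$, where $\epsilon\in(0,1]$ is a constant with $C\epsilon^{1/4}\le c$. Then $C\delta\ge c\epsilon h-o(h)$, so $\delta\gtrsim h$ for large $N$. ∎
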